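# Asymptotic Behavior of the Condition Number of Optimally Trained Matérn Kriging Models

Claude

*Autonomous unpublished manuscript*

Zimmermann showed that, for a fixed nondegenerate data set, maximum likelihood training cannot make a Kriging correlation matrix arbitrarily ill-conditioned. Here it is determined how strong such a guarantee can be as the number $n$ of samples grows. The model is the isotropic Matérn model of smoothness $\nu$, with exact data and a polynomial trend of degree less than $\nu$. The sites may fill a compact domain in $\mathbb R^d$ in any manner. For a generic response in $H^{\nu+d/2}$, training multiplies the condition number by an explicit power of $n$ if $\nu$ is not an integer. *If $\nu$ is an integer, the factor is $\exp((c+o(1))\sqrt n)$ with $c>0$.* For ordinary Kriging, the worst factor over all nonconstant data has order $n^{\nu/(1-\nu)}$ for $\nu<1$, has order exactly $e^n$ for $\nu=1$, and is infinite for $\nu>1$ and large $n$. For ordinary Kriging in $d\ge2$, the isotropic models for which Zimmermann's theorem holds for all nonconstant data are also characterized.

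## 1. Introduction

Kriging interpolates sampled data by means of a correlation model whose hyperparameters are trained by maximum likelihood. Training and prediction both require solving linear systems with the correlation matrix, so the condition number of the *trained* matrix decides whether the method can be carried out in a given arithmetic.

Zimmermann [1] proved, under nondegeneracy conditions, that the training criterion is comparable to the condition number as the distance weights tend to zero. The optimum therefore stays away from the singular limit. The data set is fixed in this theorem, and the constants depend on it. Ababou et al. [2] and Scott [3] report trained matrices that are nevertheless very ill-conditioned. For fixed sites, Berger et al. [4] and Gu et al. [5] study the tails of likelihood functions. Barthelmé and Usevich [6] give eigenvalue and determinant asymptotics in the flat limit, and Song et al. [7] identify the limiting interpolants. Karvonen and Oates [8] show that constant data yield an infinite correlation length.

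For growing $n$, Kaufman and Shaby [9] treat random responses with the correlation length confined to a compact interval, and Karvonen et al. [10] treat deterministic responses with only the variance trained. Pramanick and Karvonen [11] bound the trained length of the univariate Gaussian kernel from below, at fixed variance. Closest to the present work is Pepelyshev [12], who showed that the trained length of the exponential model diverges for a linear response at equispaced sites on an interval.

In this paper, the growth of the trained condition number is determined for every Matérn smoothness, in every dimension, and for every space-filling sequence of designs. Two limits on any improvement of [1] result.

* For integer smoothness, *no bound polynomial in $n$ holds, even for one fixed generic smooth response at well-separated sites*.
* For ordinary Kriging and large $n$, a bound that is uniform over nonconstant data exists exactly when $\nu\le1$. We find its optimal order.

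We know of no earlier result giving these rates beyond the example in [12]. The main tool is a flat limit expansion of the likelihood that is uniform in $n$.

Section 2 fixes the setting. Generic responses are treated in Section 3 and worst-case data in Section 4. Appendix A deals with general isotropic models, and Appendix B computes an example.

## 2. Matérn Kriging in Brief

Let $\Omega\subset\mathbb R^d$ be compact with nonempty interior. For each $n$, let $X_n=\{x^1,\dots,x^n\}\subset\Omega$ consist of distinct sites. The only assumption on the designs is
$$\sup_{x\in\Omega}\operatorname{dist}(x,X_n)\longrightarrow0. \tag{2.1}$$
Fix $\nu>0$ and put $s=\nu+d/2$ and $m=\lfloor\nu\rfloor$. The Matérn correlation with distance weight $\theta>0$ is
$$r(\theta,x,z)=\theta^{2\nu}\int_{\mathbb R^d}e^{i\omega\cdot(x-z)}w_\theta(\omega)\,d\omega,\qquad w_\theta(\omega)=c_0(\theta^2+|\omega|^2)^{-s}, \tag{2.2}$$
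where $\int w_1=1$. It is a positive decreasing function of $\theta|x-z|$. The case $\nu=1/2$ is the exponential model, and $\nu=1$ is Whittle's model.

Let $R(\theta)$ be the correlation matrix and $Y\in\mathbb R^n$ the data. The regression model is the space $\Pi_q$ of polynomials of degree at most $q$, where $0\le q<\nu$, and $F$ is its design matrix. Ordinary Kriging is the case $q=0$. As in [1], training means minimizing
$$\mathrm{ML}(\theta)=(\sigma^2(\theta))^n\det R(\theta),\qquad \sigma^2(\theta)=\frac1n\min_\beta\,(Y-F\beta)^TR(\theta)^{-1}(Y-F\beta).$$
Put $K(\theta)=\theta^{-2\nu}R(\theta)$. By duality,
$$Q_n(\theta):=n\theta^{2\nu}\sigma^2(\theta)=\max_{F^Ta=0}\left(2a^TY-a^TK(\theta)a\right)=\max_{F^Ta=0,\ a\neq0}\frac{(a^TY)^2}{a^TK(\theta)a}. \tag{2.3}$$
Training is thus equivalent to minimizing
$$\ell_n(\theta)=n\ln Q_n(\theta)+\ln\det K(\theta).$$
Since $w_\theta$ decreases in $\theta$, so does $K(\theta)$, and $Q_n$ increases. This monotonicity is also used in [9].

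**Convention 1.** A *trained weight* $\hat\theta_n$ is any limit point in $[0,\infty]$ of a minimizing sequence. We set $\operatorname{cond}R(0)=\infty$ and $R(\infty)=I$. The effect of training on the spectral condition number is measured by
$$J_n(\theta)=\frac{\operatorname{cond}R(\theta)}{\operatorname{cond}R(1)}.$$
We write $L=\ln(1/\theta)$. Outside Appendix A, $n$ is sufficiently large, and the constants in $c$, $C$, $O(\cdot)$ and $\asymp$ are independent of $n$ and $\theta$.

To compare different $n$, identify $a\in\mathbb R^n$ with the functional $\sum_ia_i\delta_{x^i}$, and call the space of these functionals $\mathcal H_n$. For real finite combinations of point evaluations in $\Omega$, let
$$\hat a(\omega)=a(e^{i\omega\cdot x}),\qquad B_\theta(a,b)=\int\operatorname{Re}(\hat a\bar{\hat b})\,w_\theta,\qquad B_\theta(a)=B_\theta(a,a).$$
On $\mathcal H_n$, we have $B_\theta(a)=a^TK(\theta)a$. Let $\mathcal H$ be the completion under $\|a\|^2=B_1(a)$. Then $|a(g)|\le C\|a\|\,\|g\|_{H^s(\mathbb R^d)}$. Using a smooth cutoff equal to one on $\Omega$, we see that each derivative of $\hat a$ is $O(\|a\|)$ on bounded sets. The formula for $B_\theta$ therefore persists on $\mathcal H$.

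Let $N\subset\mathcal H$ be the annihilator of $\Pi_m$, and let $N_n=N\cap\mathcal H_n$. For $a\in N$, we have $|\hat a(\omega)|\le C\|a\||\omega|^{m+1}$ near zero. Since $2m+2>2\nu$,
$$\|a\|^2\le B_\theta(a)\le B_0(a)\le C\|a\|^2\qquad(a\in N,\ 0\le\theta\le1). \tag{2.4}$$

Choose points in $\Omega$ that are unisolvent for $\Pi_m$. They support functionals $e_\alpha$, $|\alpha|\le m$, dual to the monomials $x^\alpha$. Moving the points to their nearest sites gives dual functionals $e_{\alpha,n}\in\mathcal H_n$ with bounded coefficients, and $e_{\alpha,n}\to e_\alpha$. The maps
$$P_na=a-\sum_{|\alpha|\le m}a(x^\alpha)e_{\alpha,n}$$
are uniformly bounded projections onto $N$ that send $\mathcal H_n$ to $N_n$. By (2.1), every element of $\mathcal H$ is a limit of elements of $\mathcal H_n$. Hence every element of $N$ is a limit of elements of $N_n$.

For a response $y\in H^s(\mathbb R^d)$, define $v\in N$ and $E(y)$ by
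$$B_0(v,a)=a(y)\quad\text{for all }a\in N,\qquad E(y)=B_0(v)=v(y). \tag{2.5}$$
This is the polyharmonic spline energy, in dual form. Testing with $\delta_x-\sum x^\alpha e_\alpha$ shows that $E(y)=0$ exactly when $y$ agrees on $\Omega$ with an element of $\Pi_m$. Replacing $N$ by $N_n$ defines $v_n$ and $E_n$. Since $v_n$ is the $B_0$-orthogonal projection of $v$, we have $v_n\to v$ and $E_n\to E$.

## 3. Growth of the Trained Condition Number—The Price of Training: Part I

Put
$$\tau=\operatorname{dist}(\nu,\{q+1,q+2,\dots\})\in[0,1),\qquad D=2\sum_{|\alpha|<\nu}(\nu-|\alpha|).$$

**Theorem 3.1.** *There is a nonzero, continuous, positive semidefinite quadratic form $A$ of finite rank on $H^s(\mathbb R^d)$, depending only on $\nu$, $q$ and $\Omega$, with the following property. Let $y\in H^s(\mathbb R^d)$ and $Y=(y(x^i))_i$, and suppose that*

1. *the designs satisfy (2.1),*
2. *$E=E(y)>0$,*
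3. *$A=A(y)>0$.*

*If $\nu$ is not an integer, then every choice of trained weights satisfies*
$$\hat\theta_n\sim\left(\frac{DE}{2\tau An}\right)^{1/(2\tau)},\qquad J_n(\hat\theta_n)\asymp n^{\nu/\tau}. \tag{3.1}$$
*If $\nu$ is an integer, then*
$$\ln\frac1{\hat\theta_n}\sim\sqrt{\frac{An}{DE}},\qquad \ln J_n(\hat\theta_n)\sim2\nu\sqrt{\frac{An}{DE}}. \tag{3.2}$$

*Remark 3.2.* (1) Conditions 2 and 3 exclude two proper closed subspaces, so they hold on an open dense set. The form $A$ is given in (3.8). If $\tau=m+1-\nu$, every response that is a polynomial of degree exactly $m+1$ on $\Omega$ qualifies. Otherwise, whenever $E(y)>0$, the response $y+tx_1^m$ qualifies for all but at most one $t$.

(2) For quasi-uniform sites, $\operatorname{cond}R(1)=O(n^{1+2\nu/d})$; see [13, Chapter 12]. For integer $\nu$, training therefore turns a polynomially conditioned matrix into a superpolynomially conditioned one.

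(3) The factor is not monotone in the smoothness. For ordinary Kriging it has order $n$, $n^3$, $n^5$ at $\nu=1/2$, $3/2$, $5/2$, but order $n^{11}$ at $\nu=1.1$.

(4) For Whittle's model on the unit disc and $y=x_1+t|x|^2$, $t\ne0$, Appendix B gives $\ln J_n(\hat\theta_n)\sim\sqrt{n/2}\,/|t|$.

The proof uses four lemmata. The first two expand the likelihood at $\theta=0$, uniformly in $n$. The other two control the condition number and rule out optima away from zero.

**Lemma 3.3.** *Let $\|a\|,\|b\|\le1$, and suppose that $\psi=\operatorname{Re}(\hat a\bar{\hat b})$ is $O(|\omega|^j)$ at zero. Let $\psi_j$ be its Taylor term of degree $j$. As $\theta\to0$, uniformly in $a$ and $b$,*
$$\begin{aligned}
B_\theta(a,b)&=\theta^{j-2\nu}\Big(\int\psi_jw_1+o(1)\Big)&&\text{if }j<2\nu,\\
B_\theta(a,b)&=Lc_0\int_{S^{d-1}}\psi_j+O(1)&&\text{if }j=2\nu,\\
(B_0-B_\theta)(a,b)&=\theta^{j-2\nu}\Big(\int\psi_j(w_0-w_1)+o(1)\Big)&&\text{if }2\nu<j<2\nu+2,\\
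(B_0-B_\theta)(a,b)&=O(\theta^2L)&&\text{if }j=2\nu+2.
\end{aligned}$$
*In the last two cases, the integral $B_0(a,b)$ converges absolutely and is $O(1)$.*

*Proof.* We have $\int|\psi|w_1\le1$. On $|\omega|\ge1$, we have $w_\theta\le w_0\le Cw_1$ and $w_0-w_\theta\le C\theta^2w_1$. This region contributes $O(1)$ to $B_\theta$ and $B_0$, and $O(\theta^2)$ to their difference.

On $|\omega|\le1$, we have $|\psi_j|\le C|\omega|^j$ and $|\psi-\psi_j|\le C|\omega|^{j+1}$. After substituting $\omega=\theta\xi$, this region contributes
$$\theta^{j-2\nu}\int_{|\xi|\le1/\theta}\left(\psi_j(\xi)+O\big(|\xi|^j\min(\theta|\xi|,1)\big)\right)w(\xi)\,d\xi,$$
where $w=w_1$ in the first two cases and $w=w_0-w_1$ in the last two. In the first and third cases, $|\xi|^jw$ is integrable and dominated convergence applies. In the other two, $|\xi|^jw$ is locally integrable and equals $|\xi|^{-d}(c+O(|\xi|^{-2}))$ at infinity, with $c=c_0$ in the second case. Integration in polar coordinates finishes the proof. □

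Put $\varepsilon(\theta)=\theta^{2\tau}$ for noninteger $\nu$ and $\varepsilon(\theta)=1/L$ for integer $\nu$. Let $h$ be the number of multi-indices with $|\alpha|=\nu$, so that $h=0$ for noninteger $\nu$.

**Lemma 3.4.** *There is a nonzero, continuous, positive semidefinite quadratic form $A$ of finite rank such that, for each $y\in H^s(\mathbb R^d)$,*
$$Q_n(\theta)=E_n+(A_n+o(1))\,\varepsilon(\theta), \tag{3.3}$$
$$\ln\det K(\theta)=c_n+DL+h\ln L+o(1)\,(1+n\varepsilon(\theta)). \tag{3.4}$$
*Here $A_n\to A(y)$, the number $c_n$ is independent of $\theta$, and each $o(1)$ tends to zero as $\theta\to0$, uniformly in $n$.*

*Proof.* We rescale the moments by degree, as is customary for fixed sites [6]. Let $u_\alpha=\eta_\alpha e_{\alpha,n}$, where $\eta_\alpha=\theta^{\nu-|\alpha|}$ if $|\alpha|<\nu$ and $\eta_\alpha=L^{-1/2}$ if $|\alpha|=\nu$. We have $\hat e_{\alpha,n}=p_\alpha+O(|\omega|^{m+1})$ with $p_\alpha=(i\omega)^\alpha/\alpha!$. Lemma 3.3 gives
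$$B_\theta(u_\alpha,u_\beta)=G_{\alpha\beta}+o(1), \tag{3.5}$$
where $G$ is the positive definite matrix defined by
$$t^TGt=\int\Big|\sum_{|\alpha|<\nu}t_\alpha p_\alpha\Big|^2w_1+c_0\int_{S^{d-1}}\Big|\sum_{|\alpha|=\nu}t_\alpha p_\alpha\Big|^2.$$

Now let $a\in N$ with $\|a\|\le1$, and let $Ta$ be the Taylor term of $\hat a$ of degree $m+1$. If $|\alpha|=m$, then $\operatorname{Re}(\hat e_{\alpha,n}\bar{\hat a})$ is even and $O(|\omega|^{2m+1})$, hence $O(|\omega|^{2m+2})$. Therefore
$$B_\theta(u_\alpha,a)=\eta_\alpha\big(B_0(e_{\alpha,n},a)+o(1)\big)\qquad(|\alpha|=m). \tag{3.6}$$
For noninteger $\nu$, Lemma 3.3 with $j=|\alpha|+m+1$ and with $j=2m+2$ gives
$$\begin{aligned}
B_\theta(u_\alpha,a)&=\theta^{m+1-\nu}(g_\alpha(a)+o(1))\qquad(|\alpha|<m),\\
(B_0-B_\theta)(a)&=\theta^{2(m+1-\nu)}(W(a)+o(1)),
\end{aligned} \tag{3.7}$$
where
$$g_\alpha(a)=\int\operatorname{Re}(p_\alpha\overline{Ta})\,w_1,\qquad W(a)=\int|Ta|^2(w_0-w_1).$$
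For integer $\nu$, the left sides of (3.7) are $O(\theta L)$ and $O(\theta^2L)$, respectively. In both cases, $B_\theta(u_\alpha,\cdot)$ has norm $o(1)$ on $N$, and $B_0-B_\theta$ has norm $O(\varepsilon)$ on $N$.

*The determinant.* Take the basis of $\mathcal H_n$ formed by the $u_\alpha$ and a fixed $B_0$-orthonormal basis of $N_n$. Its $B_\theta$-Gram determinant is $\det K(\theta)\prod\eta_\alpha^2$ times a factor independent of $\theta$.

The block belonging to $N_n$ is $I-Z$, with $0\le Z\le I/2$ for small $\theta$. Since $W$ is bounded and of finite rank,
$$|\ln\det(I-Z)|\le2\operatorname{tr}Z=O(\varepsilon)+o(n\varepsilon).$$
For integer $\nu$, this follows directly from $\theta^2L=o(\varepsilon)$. The Schur complement of the block is $G+o(1)$. Since $-\sum\ln\eta_\alpha^2=DL+h\ln L$, we obtain (3.4).

*The quadratic term.* The maximum in (2.3) is taken over $N_n\oplus\operatorname{span}\{u_\alpha:q<|\alpha|\le m\}$. On $N_n$ alone, the maximizer is $v_{n,\theta}=v_n+O(\varepsilon)$, and the maximum is
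$$E_n+(B_0-B_\theta)(v_n)+O(\varepsilon^2).$$
Admitting the $u_\alpha$ adds $z^T(G_q+o(1))^{-1}z$. Here $G_q$ is the principal submatrix of $G$ indexed by $q<|\alpha|\le m$, and
$$z_\alpha=u_\alpha(y)-B_\theta(u_\alpha,v_{n,\theta}).$$
For $|\alpha|=m$, (3.6) gives
$$z_\alpha=\eta_\alpha\big(e_{\alpha,n}(y)-B_0(e_{\alpha,n},v_n)+o(1)\big).$$
For $|\alpha|<m$, we have $u_\alpha(y)=O(\theta^{\nu-m+1})$. Hence $z_\alpha=-\theta^{m+1-\nu}(g_\alpha(v_n)+o(1))$ for noninteger $\nu$, and $z_\alpha=O(\theta L)$ for integer $\nu$.

Let $\chi_-$ and $\chi_+$ be the indicators of the conditions $\tau=\nu-m$ and $\tau=m+1-\nu$. Omitting every term whose indicator is zero, define
$$A(y)=\chi_+W(v)+\zeta^TG_q^{-1}\zeta,\qquad
\zeta_\alpha=\begin{cases}\chi_-\,(e_\alpha(y)-B_0(e_\alpha,v)),&q<|\alpha|=m,\\-\chi_+\,g_\alpha(v),&q<|\alpha|<m.\end{cases} \tag{3.8}$$
If $q=m$, the vector $\zeta$ is empty. Define $A_n$ in the same way from $e_{\alpha,n}$ and $v_n$. The estimates above give (3.3), and $A_n\to A(y)$ by continuity.

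It remains to show that $A\ne0$. If $\chi_+=1$, let $y$ be a polynomial of degree exactly $m+1$ on $\Omega$. Then $v(y)=E(y)>0$, so $Tv\ne0$ and $W(v)>0$. If $\chi_+=0$, then $\chi_-=1$ and $q<m$. Adding $tx_1^m$ to $y$ on $\Omega$ leaves $v$ unchanged and adds $t$ to one entry of $\zeta$. This also proves Remark 3.2(1). □

**Lemma 3.5.** *The following statements hold.*

1. *For $0<\theta'\le\theta$, we have $\det R(\theta)\ge C^{-n}\det R(\theta')$ and $\lambda_{\min}(R(\theta))\ge C^{-1}\lambda_{\min}(R(\theta'))$, with $C=C(\nu,d)$.*
2. *For fixed $\theta,\theta'>0$, we have $(\det K(\theta')/\det K(\theta))^{1/n}\to1$.*
3. *$J_n(\theta)\asymp\theta^{-2\nu}$ for $\theta\le1$, and $J_n(\theta)\le C$ for $\theta\ge1$.*

*Proof.* (1) After rescaling the sites, we may take $\theta=1$ and $\theta'=t\le1$. Both $w_1$ and $\tilde w=t^{2\nu}w_t$ are radially decreasing probability densities. Their convolution is at most $w_1(0)$, and also at most $w_1(\omega/2)+\tilde w(\omega/2)\le C|\omega|^{-2s}$. Thus $w_1*\tilde w\le Cw_1$. In terms of the entrywise product, this gives $R(\theta)\circ R(\theta')\le CR(\theta)$ in the positive semidefinite order.

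For positive definite $U,V$ with $U_{ii}=1$, the inequalities of Oppenheim and Schur [14] state that $\det(U\circ V)\ge\det V$ and $\lambda_{\min}(U\circ V)\ge\lambda_{\min}(V)$. Both claims follow.

(2) Let $\theta'<\theta$, and let $(a_j)$ be a $B_\theta$-orthonormal basis of $\mathcal H_n$. By Bessel's inequality, $\sum_j|\hat a_j(\omega)|^2$ is bounded on each ball, independently of $n$. For every $M>0$, therefore,
$$0\le\ln\frac{\det K(\theta')}{\det K(\theta)}\le\sum_j\int|\hat a_j|^2(w_{\theta'}-w_\theta)\le C(M,\theta,\theta')+n\sup_{|\omega|>M}\Big(\frac{w_{\theta'}}{w_\theta}-1\Big).$$
Divide by $n$, let $n\to\infty$, and then let $M\to\infty$.

(3) For $\theta\le1$, the entries of $R(\theta)$ are bounded below, so $\lambda_{\max}(R(\theta))\asymp n$. Also $\lambda_{\min}(K(\theta))\ge\lambda_{\min}(K(1))$.

For the reverse inequality, take a Euclidean unit vector $a$ with $\|a\|^2=\lambda_{\min}(K(1))$. This number tends to zero, because the smallest distance between sites does. Hence $P_na$ has Euclidean length at least $1-C\|a\|\ge1/2$, while $B_\theta(P_na)\le C\|a\|^2$ by (2.4). This proves the claim for $\theta\le1$. For $\theta\ge1$, use part (1) and $\lambda_{\max}\le n$. □

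**Lemma 3.6.** *Let $y$ be continuous and not equal on $\Omega$ to an element of $\Pi_q$. Suppose that $\limsup_nQ_n(\theta')<\liminf_nQ_n(\theta_0)$. Then $\hat\theta_n<\theta_0$ for all large $n$.*

*Proof.* Training minimizes $\Lambda_n(\theta)=Q_n(\theta)(\det K(\theta)/\det K(1))^{1/n}$.

For some $x\in\Omega$, the functional $\delta_x-\sum_{|\alpha|\le q}x^\alpha e_\alpha$ does not annihilate $y$. Replace $x$ by its nearest site and $e_\alpha$ by $e_{\alpha,n}$. The resulting vectors are feasible in (2.3) and have bounded $\ell^1$ norms. They show that $Q_n(\theta)\ge c\theta^{2\nu}$ for all $\theta$.

Fix $\theta_1>\theta_0$. By Lemma 3.5(1) and (2),
$$\liminf_n\inf_{\theta\ge\theta_1}\Lambda_n(\theta)\ge c'\theta_1^{2\nu},$$
with $c'$ independent of $\theta_1$. On $[\theta_0,\theta_1]$, monotonicity and Lemma 3.5(2) give $\Lambda_n\ge(1-o(1))Q_n(\theta_0)$ as $n\to\infty$. Finally, $\Lambda_n(\theta')=(1+o(1))Q_n(\theta')$. Choosing $\theta_1$ large yields $\Lambda_n(\theta')<\inf_{\theta\ge\theta_0}\Lambda_n(\theta)$ for large $n$. □

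*Proof of Theorem 3.1.* For each small $\theta_0$, (3.3) gives $\liminf_n Q_n(\theta_0)>E$, whereas $\limsup_n Q_n(\theta')\to E$ as $\theta'\to0$. Lemma 3.6 shows that $\hat\theta_n\to0$. For fixed large $n$, Lemma 3.4 gives $\ell_n(\theta)\to\infty$ as $\theta\to0$. So $\hat\theta_n$ is positive and is a global minimizer.

Put $\kappa=A/E$. Along any sequence $\theta=\theta_n\to0$, Lemma 3.4 gives
$$\ell_n(\theta)-c_n-n\ln E_n=DL+h\ln L+(\kappa+o(1))\,n\varepsilon(\theta)+o(1). \tag{3.9}$$

*Case 1: $\nu$ is not an integer.* Let $t_n=\kappa n\hat\theta_n^{2\tau}$ and $t_*=D/(2\tau)$. Comparing $\hat\theta_n$ with the weight defined by $\kappa n\theta^{2\tau}=t_*$ gives
$$(1+o(1))t_n-t_*\ln t_n\le t_*-t_*\ln t_*+o(1).$$
Thus $t_n$ stays in a compact subset of $(0,\infty)$. Since $t_*$ is the only minimizer of $t-t_*\ln t$, we get $t_n\to t_*$.

*Case 2: $\nu$ is an integer.* The right side of (3.9) is $(1+o(1))(DL+\kappa n/L)$. Comparing $\hat L=\ln(1/\hat\theta_n)$ with $L_*=\sqrt{\kappa n/D}$ gives $\hat L/L_*+L_*/\hat L\le2+o(1)$. Hence $\hat L\sim L_*$.

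In both cases, Lemma 3.5(3) gives the statement on $J_n$. □

*Remark 3.7.* The orders persist for coordinatewise distance weights with bounded ratios. More generally, replace $|x-z|$ by $|M(x-z)|$ and also train $M$ within a compact set of invertible matrices. If conditions 2 and 3 hold for each $M$ in this set, then joint minimizers satisfy $J_n\asymp n^{\nu/\tau}$ for noninteger $\nu$ and $\ln J_n\asymp\sqrt n$ for integer $\nu$.

Indeed, $\hat\theta_n$ is optimal for the trained matrix $M_n$, and every subsequence has a further subsequence with $M_n\to M$. The ratio of the spectral densities for $M_n$ and $M$ then tends to one, uniformly in $\theta$ and $\omega$. The estimates in the lemmata remain uniform, and $E_n$ and $A_n$ converge to their values for $M$. So (3.1) or (3.2) holds along that subsequence.

## 4. The Price of Training: Part II

We now drop all assumptions on the response. Let $J_n^*$ be the supremum of $J_n(\hat\theta_n)$ over all nonconstant $Y\in\mathbb R^n$ and all their trained weights.

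**Theorem 4.1.** *For ordinary Kriging on designs satisfying (2.1), and for all sufficiently large $n$,*
$$J_n^*\asymp n^{\nu/(1-\nu)}\quad(\nu<1),\qquad J_n^*\asymp e^n\quad(\nu=1),\qquad J_n^*=\infty\quad(\nu>1).$$
*In each case, the response $y=x_1$ attains the stated order.*

*Proof.* Call $a$ a *contrast* if $a(1)=0$, and let a prime denote $d/dL$. Then
$$0\le B_\theta'(a)=\int|\hat a|^2\frac{2s\theta^2}{\theta^2+|\omega|^2}\,w_\theta\le2sB_\theta(a).$$
Let $a_*$ attain the first maximum in (2.3), and let $(a_j)$ be any $B_\theta$-orthonormal basis of $\mathcal H_n$. Differentiation gives
$$\ell_n'=-n\frac{B_\theta'(a_*)}{B_\theta(a_*)}+\sum_jB_\theta'(a_j). \tag{4.1}$$
The sum is at least $2\nu$. To see this, take $a_1$ proportional to $\delta_{x^1}$ and use $B_\theta(\delta_{x^1})=\theta^{-2\nu}$.

*Case 1: $\nu<1$.* A contrast satisfies $|\hat a(\omega)|\le C\|a\||\omega|$ on the unit ball. Splitting the integral at $|\omega|=1$ gives
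$$B_\theta'(a)\le C\theta^{2-2\nu}\|a\|^2\le C\theta^{2-2\nu}B_\theta(a)\qquad(\theta\le1).$$
For every nonconstant $Y$, therefore, $\ell_n'\ge2\nu-Cn\theta^{2-2\nu}$. This forces $\hat\theta_n\ge cn^{-1/(2-2\nu)}$, and Lemma 3.5(3) gives the upper bound. The lower bound is Theorem 3.1 for $y=x_1$, which qualifies by Remark 3.2(1).

*Case 2: $\nu>1$.* Let $y=x_1$, and write $a\in\mathcal H_n$ as $\sum t_\alpha u_\alpha$ plus an element of $N_n$. The Schur complement in Lemma 3.4 tends to $G$, so $B_\theta(a)\ge c|t|^2$ for small $\theta$. Since $|a(y)|\le\theta^{\nu-1}|t|$, we get $Q_n(\theta)\le C\theta^{2\nu-2}$. By (3.4), $\ell_n\to-\infty$ as $\theta\to0$ once $n>D/(2\nu-2)$. Thus $\hat\theta_n=0$.

*Case 3: $\nu=1$.* For a contrast $a$, put $\mu=(a(x_1),\dots,a(x_d))$. By evenness, $|\hat a|^2=(\mu\cdot\omega)^2+O(\|a\|^2|\omega|^4)$ on the unit ball. Scaling and integration by parts give
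$$\int(\mu\cdot\omega)^2\frac{2s\theta^2}{\theta^2+|\omega|^2}\,w_\theta=-\int(\mu\cdot\xi)(\mu\cdot\nabla w_1(\xi))\,d\xi=|\mu|^2.$$
The Taylor remainder contributes $O(\theta^2L\|a\|^2)$, and the region $|\omega|>1$ contributes $O(\theta^2\|a\|^2)$. Hence
$$B_\theta'(a)=|\mu|^2+O(\theta^2L\|a\|^2)\qquad(L\ge1). \tag{4.2}$$
Fix a large constant $L_0$ and integrate (4.2) from $L_0$. For all contrasts and all $L>L_0$, we obtain
$$(L-L_0)|\mu|^2+\tfrac12\|a\|^2\le B_\theta(a)\le(L-L_0)|\mu|^2+C\|a\|^2. \tag{4.3}$$
Since $\theta^2L^2$ is small for $L>L_0$, (4.2) and (4.3) imply
$$B_\theta'(a)\le\frac{B_\theta(a)}{L-L_0}. \tag{4.4}$$
Thus $\ell_n'\ge2-n/(L-L_0)$, and every nonconstant data vector satisfies
$$\ln(1/\hat\theta_n)\le n/2+L_0. \tag{4.5}$$

For the lower bound, let $y=x_1$. Then $a(y)=\mu_1$, so $a_*$ minimizes $B_\theta$ among the contrasts in $\mathcal H_n$ having its moment vector $\mu$. Compare it with the combination of the $e_{\alpha,n}$, $|\alpha|=1$, that has the same moments. By (4.3),
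$$B_\theta(a_*)\le(L-L_0+C)|\mu|^2,\qquad \|a_*\|^2\le2C|\mu|^2.$$
Together with (4.2), this gives $B_\theta'(a_*)/B_\theta(a_*)\ge1/(L+C_1)$ for large $L$.

To bound the sum in (4.1), choose the basis in three groups.

* The first $n-d-1$ vectors span $N_n$. By (4.2), each contributes $O(\theta^2L)$.
* The next $d$ vectors complete a basis of the contrasts. By (4.4), each contributes $O(1/L)$.
* The last vector is proportional to $\delta_{x^1}-u$, where $u$ is the $B_\theta$-orthogonal projection of $\delta_{x^1}$ onto the contrasts.

Lemma 3.3 with $j=2$ gives $B_\theta(u)=B_\theta(\delta_{x^1},u)\le CL\|u\|$, so $B_\theta(u)\le CL^2$. The last vector therefore contributes at most
$$\frac{(\sqrt2\,\theta^{-1}+CL)^2}{\theta^{-2}-CL^2}=2+O(\theta L).$$
Altogether, there are constants $L_1,C_2,C_3$ such that
$$\ell_n'\le2+\frac CL+Cn\theta^2L-\frac n{L+C_1}\le2-\frac{n-C_2}{L+C_3}\qquad(L\ge L_1).$$
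So $\ell_n$ strictly decreases in $L$ on $[L_1,n/2-C_4]$, for some constant $C_4$.

By (2.3) and (4.3), we also have $1/(L+C)\le Q_n(\theta)\le1/(L-L_0)$. Lemma 3.6 therefore applies with $\theta_0=e^{-L_1}$ and excludes trained weights with $L\le L_1$. In view of (4.5),
$$\ln(1/\hat\theta_n)=n/2+O(1)\qquad\text{for }y=x_1.$$
Lemma 3.5(3) turns this and (4.5) into $J_n^*\asymp e^n$. □

## Appendices

### A. On Dropping the Nondegeneracy Conditions for General Isotropic Models

The transition at $\nu=1$ is an instance of a general criterion. Let $d\ge2$ and $r(\theta,x,z)=\varphi(\theta|x-z|)$, where $\varphi(|\cdot|)$ is continuous, nonconstant and positive definite on $\mathbb R^d$, and $\varphi(0)=1$. Put
$$\gamma(\theta)=1-\varphi(\theta),\qquad \rho(\theta)=4-\gamma(2\theta)/\gamma(\theta).$$
In this appendix, as in [1], the data set is fixed, $\theta\to0$, and constants may depend on the data.

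**Theorem A.1.** *For ordinary Kriging with such a model:*

1. *$\mathrm{ML}(\theta)\to\infty$ for every finite design and every nonconstant $Y$ if and only if $\ln\rho(\theta)/\ln\gamma(\theta)\to0$.*
2. *$\mathrm{ML}(\theta)\asymp\operatorname{cond}R(\theta)$ for every finite design and every nonconstant $Y$ if and only if $\liminf\rho(\theta)>0$.*

*Proof.* Let $S_u(a)$ be the mean of $|\hat a(u\xi)|^2$ over unit vectors $\xi$. By Bochner's theorem, $a^TR(\theta)a=\int S_{\theta t}(a)\,dV(t)$ for a probability measure $V$ on $[0,\infty)$ that is not concentrated at zero. Put $M_k=\int\min(\theta t,1)^{2k}\,dV(t)$.

For first and second differences with unit spacing, $S_u$ is the mean of $4\sin^2(u\xi_1/2)$ and of $16\sin^4(u\xi_1/2)$, respectively. Since $d\ge2$, these means have orders $\min(u,1)^2$ and $\min(u,1)^4$. The corresponding values of $a^TRa$ are $2\gamma$ and $2\gamma\rho$. Hence $\gamma\asymp M_1$, $\rho\asymp M_2/M_1$, and $0<\rho\le4$.

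*Sufficiency.* Every nonconstant continuous radial positive definite function on $\mathbb R^d$, $d\ge2$, is strictly positive definite [15]. So the matrix of $S_u$ is positive definite for $u>0$. It is analytic in $u\in\mathbb R$ and tends to $I$ as $u\to\infty$. Its smallest eigenvalue is therefore at least $c\min(u,1)^{2k}$ for some integer $k\ge2$. By Jensen's inequality,
$$\lambda_{\min}(R)\ge cM_k\ge cM_1(M_2/M_1)^{k-1}\ge c'\gamma\rho^{k-1}.$$
Contrasts satisfy $S_u(a)\le C\min(u,1)^2|a|^2$, and so $a^TRa\le C\gamma|a|^2$. Thus the largest eigenvalue lies in $[1,n]$, the others lie in $[c\gamma\rho^{k-1},C\gamma]$, and
$$c/\gamma\le\sigma^2\le C/(\gamma\rho^{k-1}).$$
Consequently, both $\mathrm{ML}$ and $\operatorname{cond}R$ lie between $c\rho^{nk}/\gamma$ and $C\rho^{-nk}/\gamma$. This proves sufficiency in both statements.

*Necessity.* Take the sites $(j,0,\dots,0)$ with responses $j$, for $j=0,\dots,n-1$. Pass unimodularly to the basis consisting of one evaluation, one first difference and $n-2$ second differences. Hadamard's inequality gives $\det R\le2\gamma(2\gamma\rho)^{n-2}$.

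Next write $\hat a(u\xi)=p((e^{iu\xi_1}-1)/u)$, where $p$ is a polynomial of degree less than $n$ with $p'(0)=u\,a^TY$. The mean square of this expression is a positive definite form in the coefficients of $p$. This form is continuous in $u\in[0,1]$, with the argument read as $i\xi_1$ at $u=0$. Hence $S_u(a)\ge c\min(u,1)^2(a^TY)^2$ for $u\le1$. The eigenvalue bound above gives the same inequality for $u\ge1$.

Integration gives $a^TRa\ge c\gamma(a^TY)^2$, so $\sigma^2\le C/\gamma$. Therefore
$$\mathrm{ML}\le C\rho^{n-2}/\gamma,\qquad \operatorname{cond}R\ge c/\gamma.$$
If the condition in (1) fails, then $\rho\le\gamma^\eta$ along a sequence, for some $\eta>0$. Along it, $\mathrm{ML}\to0$ when $n>2+1/\eta$. If the condition in (2) fails, then $\mathrm{ML}/\operatorname{cond}R\to0$ along a sequence when $n\ge3$. □

### B. Computation for Remark 3.2(4)

Let $d=2$, $\nu=1$ and $q=0$. Let $\Omega$ be the unit disc, and let $y=x_1+t|x|^2$ on $\Omega$. Then $c_0=1/\pi$, $D=2$ and $G_q=I$.

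The distribution $v=(t/\pi)\Delta\mathbf 1_\Omega$ lies in $H^{-2}(\mathbb R^2)$ and annihilates $\Pi_1$. Dilation and mollification approximate it by smooth densities supported in $\Omega$, so $v\in N$.

The potential $U=(2\pi)^{-1}\ln|\cdot|*\mathbf 1_\Omega$ equals $(|x|^2-1)/4$ on $\Omega$. Away from zero, its Fourier transform is $-|\omega|^{-2}\widehat{\mathbf 1_\Omega}$. For every contrast $a$, Parseval's formula gives
$$B_0(v,a)=4t\,a(U)=t\,a(|x|^2).$$
Thus $v$ solves (2.5), and $E=(t/\pi)\int_\Omega\Delta y=4t^2$. In (3.8), $\zeta_\alpha=e_\alpha(x_1)$, so $A=1$. Formula (3.2) now reads $\ln J_n(\hat\theta_n)\sim\sqrt{n/2}\,/|t|$.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $\nu$, $m$, $s$ | Smoothness, $\lfloor\nu\rfloor$, and $\nu+d/2$ |
| $q$ | Degree of the regression model |
| $\tau$ | Distance from $\nu$ to the integers exceeding $q$ |
| $\theta$, $L$ | Distance weight and $\ln(1/\theta)$ |
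| $R$, $K$ | Correlation matrix and $\theta^{-2\nu}R$ |
| $J_n$, $J_n^*$ | Condition number relative to $\theta=1$, and its worst trained value |
| $E$, $A$ | Quadratic forms (2.5) and (3.8) |
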